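# Optimal Rates for Differentially Private Dual Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the dual of a regularized linear model can be solved under differential privacy. Damaskinos et al. introduced a private dual coordinate method and stated a bound on its dual suboptimality for mini-batches larger than half the dataset and condition number below one. We present JP-SCD, which allows every mini-batch size, every condition number $\kappa$ and non-smooth losses. With $N$ examples in dimension $M$ and $n=N\epsilon/\sqrt{\ln(1/\delta)}$, its expected dual suboptimality is $O(C^2d_\star/(\lambda n^2))$. Here $\lambda$ is the regularization parameter, $C$ bounds the dual solution, and $d_\star\le\min\{M,\kappa,2n\}$ is an effective dimension of the data matrix. We prove a lower bound for every data matrix, which matches up to a constant once $d_\star\ge\ln(1/\delta)$. We also identify the minimax rate as $\Theta(C^2\min\{M,\kappa,n\}/(\lambda n^2))$. Its dimension-free part is attained with a nearly linear number of sequential updates. The released model is private in the standard sense and the dual vector is jointly private. We show that standard privacy for the dual vector would force a constant error.

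## 1 Introduction

Dual stochastic coordinate descent (SCD) is a standard solver for regularized linear models (Shalev-Shwartz and Zhang 2013). It keeps one dual variable per example, together with a shared vector that summarizes all of them. Each update touches a single example, which suits a privacy notion that protects single examples.

Damaskinos et al. (2021) proposed the first differentially private (DP) version, DP-SCD, which adds independent noise to the dual vector and to the shared vector. For $1/\mu$-smooth losses and mini-batch size $L$, their main theorem states an expected dual suboptimality of

$$O\Big(\frac{L^3}{\lambda N^4\epsilon^2}\log\frac{\lambda N\epsilon}{L}\log\frac1\delta\Big).\tag{1}$$

It assumes $L(2(1-\kappa_0)\mu\lambda-1)>\mu\lambda N$, where $\kappa_0\in(0,1)$ measures the effect of clipping. This forces $L>N/2$ and $\mu\lambda>1$, so (1) is at best of order $1/N$.

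Later work on private coordinate descent moved to the primal problem (Mangold et al. 2022, 2023; Maranjyan et al. 2024). There the worst-case error over Lipschitz losses must grow with the dimension (Bassily et al. 2014). This leaves the question behind (1) open: *what is the smallest dual suboptimality compatible with privacy, and can coordinate descent attain it?*

**Contributions.** We answer this question with JP-SCD, a jointly private variant of DP-SCD.

- We bound its dual suboptimality by $O(C^2d_\star/(\lambda n^2))$ for every $L$, $\lambda>0$ and $\mu\ge0$ (Theorem 2). Where (1) applies, our bound is smaller by a factor of order at least $\mu\lambda N$. The released model also attains the optimal primal rate.
- We show that $d_\star$ is the right quantity for every data matrix (Theorem 3). We obtain the minimax rate up to a universal constant, including its dependence on $\delta$ (Corollary 1).
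- We show that large batches are unnecessary. With $L=1$, the rate $C^2\min\{\kappa,n\}/(\lambda n^2)$ takes $\tilde O(N)$ updates, however large $\kappa$ is.
- We show that a dual vector that is itself DP has constant suboptimality for ridge regression (Proposition 1). A bound like (1) therefore requires a different treatment of the dual variables.

## 2 Preliminaries

### 2.1 Setup

A dataset consists of $N$ records $(x_i,\ell_i)$. Each $x_i\in\mathbb R^M$ is a unit vector, and each $\ell_i:\mathbb R\to\mathbb R$ is a convex loss that incorporates the label. The matrix $X$ has columns $x_i$. The primal objective is

$$\mathcal F(\theta)=\mathcal L(\theta)+\frac\lambda2\|\theta\|^2,\qquad \mathcal L(\theta)=\frac1N\sum_i\ell_i(x_i^\top\theta).$$

The losses are $1/\mu$-smooth, so the conjugates $\ell_i^*$ are $\mu$-strongly convex. We allow $\mu=0$, which covers the hinge loss. Throughout, $0<\epsilon\le1$, $0<\delta\le1/4$ and

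$$\sigma=\frac{\sqrt{\ln(1/\delta)}}{\epsilon},\quad n=\frac N\sigma,\quad \kappa=\frac1{\mu\lambda},\quad \bar d=\min\{\kappa,n\},\quad U=\frac{C^2}{\lambda n^2}.$$

The parameter $C$ is defined next. Constants hidden by $O$, $\Theta$ and $c$ are universal.

**Threat model.** The adversary knows every record except the target, and sees the mini-batches and every published message. It does not see the target's own dual variable.

### 2.2 Primal-Dual Coordinate Descent

Put $w(\alpha)=X\alpha/(\lambda N)$. The dual objective and the dual suboptimality are

$$\mathcal F^*(\alpha)=\frac1N\sum_i\ell_i^*(-\alpha_i)+\frac\lambda2\|w(\alpha)\|^2,\qquad \mathcal S(\alpha)=\mathcal F^*(\alpha)-\min\mathcal F^*.$$

Strong duality gives $\min\mathcal F=-\min\mathcal F^*$. Our utility results, but not our privacy result, use one assumption on scale.

**Assumption 1.** $\mathcal F^*$ has a minimizer $\alpha^\star$ with $\|\alpha^\star\|_\infty\le C$.

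It holds for $C$-Lipschitz losses. It also holds for all smooth losses with $|\ell_i'(0)|\le G_0$, with $C=(1+\kappa)G_0$. Indeed, the primal minimizer satisfies $\|\theta^\star\|\le G_0/\lambda$, and $\alpha_i^\star=-\ell_i'(x_i^\top\theta^\star)$. In the regime of (1), $C=2G_0$ thus suffices.

Let $h_i(a)=\ell_i^*(-a)$ for $|a|\le C$, and $h_i(a)=\infty$ otherwise. Call $\alpha$ *feasible* if every $h_i(\alpha_i)$ is finite. Let $u_i(z)$ be $-\ell_i'(z)$ clipped to $[-C,C]$, where $\ell_i'$ is the right derivative. Since $-\ell_i'(z)$ minimizes the convex function $a\mapsto\ell_i^*(-a)+az$, the point $u_i(z)$ minimizes $h_i(a)+az$.

**Effective dimension.** Let $Z$ be any matrix of feature vectors. A diagonal matrix $\Lambda\succ0$ with one entry per column is *admissible* if $\Lambda\succeq\mu\lambda N I$. Define

$$A_\Lambda=Z(Z^\top Z+\Lambda)^{-1}Z^\top,\qquad d_\star(Z)=\inf_{\Lambda\text{ admissible}}\Big\{\operatorname{tr}A_\Lambda+\sigma^{-2}\operatorname{tr}(\Lambda-\mu\lambda NI)\Big\}.$$

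The parameters $N$ and $\sigma$ always refer to the whole dataset. Letting $\Lambda$ decrease to $\mu\lambda NI$ gives $d_\star(X)\le\operatorname{rank}X$. For $\mu>0$ it also gives $d_\star(X)\le\operatorname{tr}[\Sigma(\Sigma+\mu\lambda I)^{-1}]\le\kappa$, where $\Sigma=XX^\top/N$. The choice $\Lambda=(\mu\lambda N+\sigma)I$ makes both terms at most $n$. Hence

$$d_\star(X)\le\min\{\operatorname{rank}X,\ \kappa,\ 2n\}.\tag{2}$$

### 2.3 Differential Privacy

Two datasets are adjacent if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

**Definition 1** (Joint privacy; Kearns et al. 2014). A mechanism with public output $o$ and dual vector $\alpha$ is *$(\epsilon,\delta)$-jointly private* if, for every $i$, the pair $(o,(\alpha_j)_{j\ne i})$ is $(\epsilon,\delta)$-DP with respect to changes of record $i$.

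In particular, the public output is DP in the standard sense.

**Privacy accounting.** We use the following facts (Dwork and Roth 2014; Bun and Steinke 2016).

- Consider adaptively chosen messages with noise $\mathcal N(0,v_mI)$. Suppose that, for every history, the mean of message $m$ differs by at most $\Delta_m$ between two datasets. With $\rho=\sum_m\Delta_m^2/(2v_m)$, the two transcripts satisfy the DP inequality with parameters $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$ for every $\delta'>0$.
- Changing $g$ records turns $(\epsilon,\delta)$ into $(g\epsilon,\ \delta(e^{g\epsilon}-1)/(e^\epsilon-1))$.

## 3 Jointly Private Stochastic Coordinate Descent

JP-SCD departs from DP-SCD in three ways. The dual variables receive no noise and are not published. Each update moves a coordinate a fixed fraction of the way to its best response. The noise in the shared vector is correlated over time.

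Given $L\in[N]$ and an accuracy parameter $\omega\in(0,1]$, set $q=L/N$ and

$$R=\lceil\ln(2/\delta)\rceil,\quad P=\lceil R/q\rceil,\quad H=\lfloor\log_2P\rfloor+1,\quad K=\Big\lceil\max\Big\{16,\frac{H^2}{\omega^2},\frac{64\bar d}{\omega P}\Big\}\Big\rceil,$$

$$T=KP,\quad\gamma=\frac{16}{qT},\quad J=\Big\lceil\log_2\Big(2+\frac{n^2}{\omega\bar d}\Big)\Big\rceil,\quad\beta_s=2^{23+J-s},\quad\tau_s^2=\frac{\beta_sC^2}{\lambda^2n^2}.$$

Note that $R\le qP\le2R$, so $\gamma\le16/(KR)\le1$. We have not optimized the constants.

The algorithm runs in $J$ stages. A stage has up to $K$ rounds of $P$ steps each. Stage $s$ publishes three kinds of messages, each with fresh noise:

- *Opening message:* the initial value of $w(\alpha)$, plus $\mathcal N(0,\tau_s^2I)$.
- *Round messages:* the change of $w(\alpha)$ over a round, plus $\mathcal N(0,\tau_s^2I/K)$.
- *Dyadic messages:* the change of $w(\alpha)$ over steps $(m-1)2^h+1,\dots,m2^h$ of a round, plus $\mathcal N(0,H\tau_s^2I/K)$. There is one for each such interval inside $[P]$, so $0\le h<H$.

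After $t=kP+p$ steps, with $0\le p<P$, the public model $\theta_t$ is the sum of the opening message, the first $k$ round messages, and at most $H$ dyadic messages that partition the first $p$ steps of the current round. The dyadic part is the binary counter of Dwork et al. (2010) and Chan et al. (2011).

> **Algorithm 1: JP-SCD**
>
> 1. Set $\alpha_i\leftarrow u_i(0)$ for all $i$.
> 2. For $s=1,\dots,J$:
>    - Draw $T_s$ uniformly from $\{0,\dots,T-1\}$. Publish the opening message and call it $\theta$.
>    - Repeat $T_s$ times:
>      - Draw a uniformly random set $\mathcal B\subseteq[N]$ of size $L$.
>      - For each $j\in\mathcal B$, set $\alpha_j\leftarrow\alpha_j+\gamma\,(u_j(x_j^\top\theta)-\alpha_j)$.
>      - Publish the messages whose intervals end at this step, and recompute $\theta$.
> 3. Release $\theta$. The dual solution is $\alpha$.

### 3.1 Privacy Analysis

**Theorem 1** (Privacy of JP-SCD). *Algorithm 1 is $(\epsilon,\delta)$-jointly private. Its public output may include all mini-batches, stopping times, messages and models.*

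*Proof sketch.* Given the earlier messages, a record influences the next message only through its own dual variable. That variable moves by $O(C/K)$ in a typical round, so a stage costs a constant multiple of its opening message. The stage costs form a geometric series. Appendix A.2 gives the full proof.

## 4 Convergence Analysis

Fix a stage $s$ and imagine it run for all $T$ steps. The public model decomposes as

$$\theta_t=w(\alpha_t)+\xi_t+\chi_t.$$

The *slow noise* $\xi_t$ comes from the opening and round messages, and has variance at most $2\tau_s^2$ per coordinate. The *fast noise* $\chi_t$ comes from the dyadic messages, and has variance at most $H^2\tau_s^2/K\le\omega^2\tau_s^2$. The two are independent centered isotropic Gaussians, although both are correlated with $\alpha_t$.

We regard the slow noise as a tilt of the objective and track

$$\Psi(\alpha,\xi)=\mathcal S(\alpha)+\frac1N\,\xi^\top X(\alpha-\alpha^\star).$$

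Progress is measured by the average Fenchel–Young gap

$$\Gamma(\alpha,\theta)=\frac1N\sum_j\Gamma_j,\qquad \Gamma_j=h_j(\alpha_j)+\alpha_jx_j^\top\theta-\min_a\{h_j(a)+a\,x_j^\top\theta\}.$$

All iterates are feasible, because each update is a convex combination of feasible values.

### 4.1 Update Step

**Lemma 1** (Decrease of the tilted objective). *With $\mathcal E_s=3\beta_sU\omega\bar d$,*

$$\mathbb E\Psi(\alpha_{t+1},\xi_t)\le\mathbb E\Psi(\alpha_t,\xi_t)-\frac{16}T\Big(\frac12\mathbb E\Gamma(\alpha_t,\theta_t)-\mathcal E_s\Big).$$

*Moreover, $\Gamma(\alpha,\theta)\ge\Psi(\alpha,\theta-w(\alpha))$ for every feasible $\alpha$ and every $\theta$.*

*Proof sketch.* Apart from the fast noise, each coordinate responds exactly to the tilted objective. Strong convexity of $h_j$, or boundedness of its domain, absorbs the fast noise and the interaction within the batch. Appendix B.1 gives the full proof.

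### 4.2 Perturbation Step

Adding slow noise costs nothing in expectation. Its accumulated effect is paid for only when we pass from $\Psi$ back to $\mathcal S$, and the price is the effective dimension.

Let $X_0$ be any column submatrix of $X$ that contains every record whose loss is not affine. One may always take $X_0=X$. Write $d_\star=d_\star(X_0)$.

**Lemma 2** (Cost of the noise).

*(i) $\mathbb E\Psi(\alpha_{t+1},\xi_{t+1})=\mathbb E\Psi(\alpha_{t+1},\xi_t)$, and $\mathbb E\Psi(\alpha_0,\xi_0)=\mathbb E\mathcal S(\alpha_0)$.*

*(ii) Let $\alpha$ be a feasible random vector. Let $z$ be a random vector, arbitrarily dependent on $\alpha$, with $\mathbb Ezz^\top\preceq\beta C^2(\lambda n)^{-2}I$ for some $\beta\ge1$. Then*

$$\mathbb E\Psi(\alpha,z)\ge\tfrac12\mathbb E\mathcal S(\alpha)-\beta Ud_\star.$$

*Proof.* (i) The increment $\xi_{t+1}-\xi_t$ is either zero or a centered Gaussian drawn after $\alpha_{t+1}$ is fixed. Likewise, $\xi_0$ is drawn after $\alpha_0$. The function $\Psi$ is affine in its second argument.

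(ii) The conjugate of an affine loss is finite at one point only. So $\alpha-\alpha^\star$ vanishes outside the columns of $X_0$. Let $\Delta$ be its restriction to those columns. Strong convexity and the optimality of $\alpha^\star$ give

$$2\lambda N^2\mathcal S(\alpha)\ge\Delta^\top(X_0^\top X_0+\mu\lambda NI)\Delta.$$

Fix an admissible $\Lambda$ and put $Q=X_0^\top X_0+\Lambda$. Since $\|\Delta\|_\infty\le2C$,

$$\Delta^\top Q\Delta\le2\lambda N^2\mathcal S(\alpha)+4C^2\operatorname{tr}(\Lambda-\mu\lambda NI).$$

Young's inequality in the norm of $Q$ now yields

$$\frac{|z^\top X_0\Delta|}N\le\lambda z^\top A_\Lambda z+\frac{\Delta^\top Q\Delta}{4\lambda N^2}\le\lambda z^\top A_\Lambda z+\frac{\mathcal S(\alpha)}2+\frac U{\sigma^2}\operatorname{tr}(\Lambda-\mu\lambda NI).$$

We have $\lambda\,\mathbb Ez^\top A_\Lambda z\le\beta U\operatorname{tr}A_\Lambda$. Take expectations and minimize over $\Lambda$. ∎

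Together, the two lemmas show that each stage divides the suboptimality by four, up to a noise floor. This gives our main result, proved in Appendix B.2.

**Theorem 2** (Utility of JP-SCD). *Let Assumption 1 hold. For every $L\in[N]$, $\lambda>0$, $\mu\ge0$ and $\omega\in(0,1]$, Algorithm 1 makes $\tilde O(N/\omega^2+L\bar d/\omega)$ coordinate updates, and*

$$\mathbb E\mathcal S(\alpha)=O\Big(\frac{C^2\ln(1/\delta)}{\lambda N^2\epsilon^2}\,(d_\star+\omega\bar d)\Big).\tag{3}$$

*If the losses are $C$-Lipschitz, the released model also satisfies*

$$\mathbb E[\mathcal F(\theta)+\mathcal F^*(\alpha)]=O\big(U(M+\omega\bar d)\big),\tag{4}$$

$$\mathbb E\mathcal L(\theta)\le\min\mathcal F+O\big(U(d_\star+\omega\bar d)\big).\tag{5}$$

**Nearly linear time.** For $\omega=1$, inequality (2) turns (3) into $O(U\min\{\kappa,n\})$. This takes $\tilde O(N)$ updates whenever $L\le N/\bar d$, which always includes $L=1$. In the regime of (1), our bound is $O(C^2\kappa/(\lambda n^2))$, whereas (1) is at best of order $N/(\lambda n^2)$. Treating $C$ as a constant, as (1) does, the gain is a factor $N/\kappa=\mu\lambda N$.

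**Adaptation to the data.** For $\omega\le d_\star/\bar d$, the bound is $O(Ud_\star)$. A smaller $\omega$ costs only time, so the algorithm need not know $d_\star$. For example, suppose the $j$-th eigenvalue of $\Sigma$ is at most $j^{-p}$ with $p>1$, and that $\kappa,n\ge1$. Scalar choices of $\Lambda$ then give $d_\star=O_p(\min\{\kappa^{1/p},n^{2/(p+1)}\})$.

**The released model.** For $\omega\le M/\bar d$, the duality gap (4) is $O(UM)$. This is the optimal order for strongly convex private optimization (Bassily et al. 2014). Inequality (5) shows that the training loss is governed by $d_\star$ rather than $M$.

## 5 Lower Bounds

We first explain why the dual vector must stay unpublished.

**Proposition 1** (A private dual vector is inaccurate). *Consider ridge regression, with $\ell_i(z)=\frac12(z-y_i)^2$ and $y_i\in\{\pm1\}$. If an algorithm outputs an $(\epsilon,\delta)$-DP vector $\alpha$, then on some dataset $\mathbb E\mathcal S(\alpha)\ge\frac15-\frac1{2\lambda N}$.*

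*Proof.* Take all $x_i$ equal and the labels independent and uniform. Here $\ell_i^*(-a)=a^2/2-y_ia$, so

$$\mathbb E\min\mathcal F^*\le\mathbb E\mathcal F^*(y)=-\frac12+\frac1{2\lambda N}.$$

Let $m_i=\mathbb E[y_i\mid\alpha]$. Then $\mathbb E|m_i|$ is the total variation distance between the laws of $\alpha$ given $y_i=1$ and given $y_i=-1$. By privacy it is at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le3/5$. Therefore

$$\mathbb E[\alpha_i^2/2-y_i\alpha_i]\ge-\tfrac12\mathbb Em_i^2\ge-\tfrac3{10},$$

and $\mathbb E\mathcal F^*(\alpha)\ge-3/10$. ∎

DP-SCD is designed to make $\alpha$ itself DP. For fixed $\lambda$ and $\epsilon$, no such algorithm can satisfy (1) on these instances as $N$ grows. The proof of (1) treats $\mathcal F^*$ as $1/(\lambda N^2)$-smooth, whereas its Hessian for ridge regression is at least $I/N$. We therefore compare with (1) only as a stated bound, and never rely on it.

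We now turn to joint privacy. Fix any $X_0$ with $N_0$ unit columns and rank $r\ge1$. Let $\mathcal D(X_0)$ be the family of datasets of size $N$ with the following form:

- The first $N_0$ feature vectors are the columns of $X_0$. Their losses are arbitrary convex, $C$-Lipschitz and $1/\mu$-smooth functions.
- The remaining records have arbitrary unit features and linear $C$-Lipschitz losses.

For small $\omega$, Theorem 2 gives $\mathbb E\mathcal S(\alpha)=O(Ud_\star(X_0))$ throughout this family.

**Theorem 3** (Lower bound for every data matrix). *Let $N\ge N_0+\sigma\sqrt r$ and $\delta\le N^{-2}$. For every $(\epsilon,\delta)$-jointly private algorithm, some dataset in $\mathcal D(X_0)$ has*

$$\mathbb E\mathcal S(\alpha)\ge c\,U\,d_\star(X_0)\,\min\Big\{1,\frac{1+d_\star(X_0)}{\ln(1/\delta)}\Big\}.$$

Thus JP-SCD is optimal on $\mathcal D(X_0)$ up to a constant when $d_\star(X_0)\ge\ln(1/\delta)$, and up to a factor $O(\ln(1/\delta))$ otherwise. This holds even against algorithms tailored to $X_0$.

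*Proof sketch.* The extra records shift the shared vector by a random vector of size about $C\sigma$ in every direction of the range of $X_0$. The optimal dual variables of the first $N_0$ records respond to this shift and gain order $Ud_\star$. A fingerprinting argument shows that private dual variables can realize only a fraction of that gain. Appendix C gives the full proof.

**Corollary 1** (Minimax rate). *Let $\delta\le N^{-2}$, $M\ge\ln(1/\delta)$ and $N\epsilon\ge4\ln(1/\delta)$. Over convex, $C$-Lipschitz, $1/\mu$-smooth losses, the minimax expected dual suboptimality of $(\epsilon,\delta)$-jointly private algorithms is*

$$\Theta\left(\frac{C^2\ln(1/\delta)}{\lambda N^2\epsilon^2}\,\min\Big\{M,\ \frac1{\mu\lambda},\ \frac{N\epsilon}{\sqrt{\ln(1/\delta)}}\Big\}\right).$$

*The same rate holds over all $1/\mu$-smooth instances that satisfy Assumption 1.*

## 6 Related Work

| Method | Dual suboptimality | Conditions |
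|---|---|---|
| DP-SCD, as stated | $\tilde O(L^3/(\lambda N^2n^2))$ | $L>N/2$, $\kappa<1$; see Proposition 1 |
| Dual decomposition (Hsu et al. 2016) | $\tilde O(M/n)$, scale factors omitted | bounded convex programs |
| Optimal primal solver, then $\alpha_i=-\ell_i'(x_i^\top\theta)$ | $O(U(1+\kappa)M)$ | smooth Lipschitz losses |
| JP-SCD, small $\omega$ | $O(Ud_\star)$, with lower bounds | any $L$, $\lambda$, $\mu$ |

*Table 1: Bounds on the dual suboptimality. The third row uses the fact that the duality gap of this pair is $\|\nabla\mathcal F(\theta)\|^2/(2\lambda)\le(1+\kappa)(\mathcal F(\theta)-\min\mathcal F)$.*

**Perturbation methods.** Objective perturbation adds a random linear term to the primal objective (Chaudhuri et al. 2011). Watkins and Arora (2026) analyze it after finitely many gradient steps. Kumar and Deisenroth (2019) relate it to output perturbation of a dual problem in feature space. Our slow noise acts like an objective perturbation that drifts over time. Tree-based noise in private optimization appears in Smith and Thakurta (2013) and Kairouz et al. (2021).

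Publishing a private signal and letting each participant respond locally is the billboard model of Hsu et al. (2014). Hsu et al. (2016) apply it to separable convex programs. That is the closest earlier framework, and its error grows with the number of coupling constraints, here $M$.

**Private empirical risk minimization.** Dimension-free bounds on the unregularized risk of linear models are due to Jain and Thakurta (2014), Song et al. (2021) and Arora et al. (2022). With $\lambda$ tuned, (2) and (5) recover the empirical counterparts of the known rates $\sqrt{\operatorname{rank}X}/n$, $n^{-1/2}$ and $n^{-2/3}$. Song et al. also interpret clipping as Huberization, which is what $h_i$ does. Spectral decay has been exploited in primal bounds by Li et al. (2022) and Lee et al. (2025). To our knowledge, no earlier work gives tight bounds on the dual suboptimality.

Our lower bound uses fingerprinting (Bun et al. 2014; Dwork et al. 2015), with the replication argument of Steinke and Ullman (2016) for the dependence on $\delta$. The weights in Lemma 3 are a regularized form of $\ell_1$ Lewis weights (Cohen and Peng 2015). Lemma 4 uses Stein's integration by parts.

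**Coordinate descent.** The damped update is that of block-coordinate Frank–Wolfe (Lacoste-Julien et al. 2013) and dual-free SDCA (Shalev-Shwartz 2016). Our bound on the interaction within a batch follows Ma et al. (2015), as does that of DP-SCD. The private methods of Mangold et al. (2022, 2023) and Maranjyan et al. (2024) update primal coordinates and give primal guarantees.

## 7 Conclusion

The dual cost of privacy for a regularized linear model is governed by one effective dimension, and a coordinate method attains it at every batch size. Two gaps remain. The bounds for a fixed matrix can differ by a factor $\ln(1/\delta)$ when $d_\star$ is small. When $d_\star\ll\bar d$, our algorithm needs polynomially many passes to reach $Ud_\star$, and we do not know whether this is necessary.

## Appendix A: JP-SCD

### A.1 Cost Analysis

Since $PL\le2RN$, the number of updates, including initialization, is at most

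$$N+JKPL=O\big(J(RH^2N/\omega^2+L\bar d/\omega)\big).$$

The factors $J$, $R$ and $H$ are logarithmic in $N$, $1/\delta$, $1/\omega$ and $\mu\lambda$. An update takes one derivative evaluation and $O(M)$ arithmetic operations. Maintaining the messages takes $O(HM)$ operations per step.

### A.2 Proof of Theorem 1

Fix datasets that differ in record $i$. Draw the *schedule* in advance: the stopping times and all $T$ batches of every stage. The schedule is independent of the data.

Let $c_{s,k}$ be the number of batches containing $i$ in round $k$ of stage $s$, and set

$$Y=\sum_{s=1}^J2^{s-J-1}\,\frac1K\sum_{k=1}^Kc_{s,k}^2 .$$

Each $c_{s,k}$ is binomial with mean at most $2R$, so $\mathbb Ee^{c_{s,k}}\le e^{2(e-1)R}$. The inequality $x^{2R}\le(2R/e)^{2R}e^x$ gives

$$\|c_{s,k}^2\|_{L^R}\le4e^{2(e-2)}R^2\le17R^2.$$

The weights in $Y$ sum to less than one. By the inequalities of Minkowski and Markov,

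$$\Pr[Y>49R^2]\le(17/49)^R\le e^{-R}\le\delta/2.$$

Fix a schedule with $Y\le49R^2$. Each $\alpha_j$ is a function of record $j$, the schedule and the earlier messages. Given the earlier messages, all $\alpha_j$ with $j\ne i$ therefore agree under the two datasets.

Measure differences of means in units of $C/(\lambda N)$. An opening message differs by at most $2$. An update moves $\alpha_i$ by at most $2\gamma C$, so a message covering $m$ updates of record $i$ differs by at most $4\gamma m$. On each of the $H$ dyadic levels of round $k$, the squared counts sum to at most $c_{s,k}^2$. Stage $s$ thus contributes to $2\rho$ at most

$$\frac{C^2}{\lambda^2N^2\tau_s^2}\Big(4+32\gamma^2K\sum_kc_{s,k}^2\Big)\le\frac1{\beta_s\sigma^2}\Big(4+\frac{2^{13}}{R^2K}\sum_kc_{s,k}^2\Big).$$

Summing over stages gives

$$2\rho\le2^{-22}\sigma^{-2}(4+2^{13}\cdot49)\le\frac1{8\sigma^2}.$$

Hence $\rho+2\sqrt{\rho\ln(2/\delta)}\le\epsilon/16+\epsilon/\sqrt2\le\epsilon$. The transcripts satisfy the DP inequality with parameters $(\epsilon,\delta/2)$. Averaging over schedules adds at most $\delta/2$.

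The models and all $\alpha_j$ with $j\ne i$ are functions of the transcript, the schedule and the unchanged records. This proves joint privacy. ∎

## Appendix B: Convergence Analysis

### B.1 Proof of Lemma 1

Drop the index $t$ and write $\zeta_j=u_j(x_j^\top\theta)-\alpha_j$. Then $|\zeta_j|\le2C$. Strong convexity of $h_j$ gives $\Gamma_j\ge\mu\zeta_j^2/2$.

Let $\alpha^+$ be the updated vector. Expand the quadratic part of $\mathcal F^*$, and use the convexity of $h_j$ and $\|\sum_{\mathcal B}\zeta_jx_j\|^2\le L\sum_{\mathcal B}\zeta_j^2$. This gives

$$\begin{aligned}\Psi(\alpha^+,\xi)-\Psi(\alpha,\xi)&\le\frac\gamma N\sum_{j\in\mathcal B}\Big[h_j(\alpha_j+\zeta_j)-h_j(\alpha_j)+\zeta_jx_j^\top(w(\alpha)+\xi)+\frac{\gamma L}{2\lambda N}\zeta_j^2\Big]\\&=\frac\gamma N\sum_{j\in\mathcal B}\Big[-\Gamma_j-\zeta_jx_j^\top\chi+\frac8{\lambda T}\zeta_j^2\Big].\end{aligned}$$

We have $\Gamma_j/2\ge\mu\zeta_j^2/8+\mu\zeta_j^2/8$. Using one summand against each error term, the bracket is at most

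$$-\frac{\Gamma_j}2+\min\Big\{\frac{2(x_j^\top\chi)^2}\mu,\ 2C|x_j^\top\chi|\Big\}+4C^2\Big(\frac8{\lambda T}-\frac\mu8\Big)_+ .$$

For $\mu=0$ we use the second entry of the minimum.

The expectation of the minimum is at most

$$\min\{2\omega^2\beta_sU\kappa,\ 2\omega\sqrt{\beta_s}\,Un\}\le2\beta_sU\omega\bar d.$$

For the last term, recall that $T\ge64\bar d/\omega$. The term vanishes if $\bar d=\kappa$, and it is at most $\omega Un/2$ if $\bar d=n$. The two errors together are at most $\mathcal E_s$.

The batch is independent of $(\alpha,\xi,\chi)$ and contains each $j$ with probability $q$. Since $\gamma q=16/T$, the first claim follows.

For the second claim, take $a=\alpha_j^\star$ in the definition of $\Gamma_j$:

$$\Gamma(\alpha,\theta)\ge\frac1N\sum_j\big(h_j(\alpha_j)-h_j(\alpha_j^\star)\big)+\frac1N\theta^\top X(\alpha-\alpha^\star).$$

By convexity,

$$\frac\lambda2\|w(\alpha)\|^2-\frac\lambda2\|w(\alpha^\star)\|^2\le\frac1Nw(\alpha)^\top X(\alpha-\alpha^\star).$$

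Combining the two inequalities gives $\Gamma(\alpha,\theta)\ge\Psi(\alpha,\theta-w(\alpha))$. ∎

### B.2 Proof of Theorem 2

Let $S_s$ be the expected suboptimality at the end of stage $s$. Put

$$W_s=3\beta_sUd_\star,\qquad \mathcal R_s=\beta_sU(d_\star+\omega\bar d),\qquad \bar\Gamma_s=\frac1T\sum_{t<T}\mathbb E\Gamma(\alpha_t,\theta_t).$$

The stopping time is uniform and independent of the run. So $\bar\Gamma_s$ is the expectation of $\Gamma$ at the end of the stage.

Both $\xi_t$ and $\xi_t+\chi_t$ have variance at most $3\tau_s^2$ per coordinate, so Lemma 2(ii) applies to them with $\beta=3\beta_s$. In particular, $\mathbb E\Psi(\alpha_T,\xi_T)\ge-W_s$. Summing Lemma 1 over $t$ and using Lemma 2(i) gives

$$\bar\Gamma_s\le\tfrac18(S_{s-1}+W_s)+2\mathcal E_s.\tag{6}$$

The second part of Lemma 1 and Lemma 2(ii) give $\bar\Gamma_s\ge S_s/2-W_s$. Hence

$$S_s\le\tfrac14S_{s-1}+\tfrac94W_s+4\mathcal E_s\le\tfrac14S_{s-1}+12\mathcal R_s.$$

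The initial point minimizes every $h_i$, so

$$S_0\le\frac\lambda2\|w(\alpha)\|^2\le\frac{C^2}{2\lambda}=\frac{Un^2}2\le\mathcal R_0,$$

by the choice of $J$. Since $\mathcal R_{s-1}=2\mathcal R_s$, induction gives $S_s\le24\mathcal R_s$. As $\beta_J=2^{23}$, this proves (3). By (6), also $\bar\Gamma_J\le13\mathcal R_J$.

Now let the losses be $C$-Lipschitz. Then $\min_a\{h_j(a)+az\}=-\ell_j(z)$ for all $z$. For the final pair $(\alpha,\theta)$, write $w=w(\alpha)$ and $\eta=\theta-w$. Then

$$\Gamma(\alpha,\theta)=\mathcal L(\theta)+\frac1N\sum_jh_j(\alpha_j)+\lambda\theta^\top w.$$

Rearranging in two ways gives

$$\mathcal F(\theta)+\mathcal F^*(\alpha)=\Gamma(\alpha,\theta)+\tfrac\lambda2\|\eta\|^2,$$

$$\mathcal L(\theta)=\min\mathcal F+\Gamma(\alpha,\theta)-\Psi(\alpha,\eta)-\lambda\eta^\top w(\alpha^\star)-\tfrac\lambda2\|w\|^2.$$

The first identity gives (4), because $\lambda\mathbb E\|\eta\|^2\le3\beta_JUM$ and $d_\star\le M$. The second gives (5), because $\mathbb E\eta=0$ and $\mathbb E\Psi(\alpha,\eta)\ge-W_J$. The update count is in Appendix A.1. ∎

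## Appendix C: Lower Bounds

### C.1 Balanced Weights

For an admissible $\Lambda=\operatorname{diag}(\Lambda_i)$, put

$$Q=X_0^\top X_0+\Lambda,\quad G=X_0\Lambda^{-1}X_0^\top,\quad A=X_0Q^{-1}X_0^\top,\quad\pi_i=\Lambda_i^{-1}x_i^\top(I+G)^{-1}x_i.$$

We have $Q^{-1}X_0^\top=\Lambda^{-1}X_0^\top(I+G)^{-1}$. It follows that $A=I-(I+G)^{-1}$ and $\sum_i\pi_i=\operatorname{tr}A$. Call $\Lambda$ *balanced* if $\sigma^2\pi_i\le\Lambda_i$ for all $i$.

**Lemma 3.** *Some admissible balanced $\Lambda$ satisfies $d_\star(X_0)\le2\operatorname{tr}A$.*

*Proof.* Minimize $\sigma^2\ln\det(I+G)+\operatorname{tr}\Lambda$ over admissible $\Lambda$. The function tends to infinity when any $\Lambda_i$ tends to $0$ or $\infty$, so a minimizer exists.

The partial derivative in $\Lambda_i$ is $1-\sigma^2\pi_i/\Lambda_i$. At the minimizer it is nonnegative, and it is zero if $\Lambda_i>\mu\lambda N$. Thus $\Lambda$ is balanced, and $\operatorname{tr}(\Lambda-\mu\lambda NI)\le\sigma^2\sum_i\pi_i=\sigma^2\operatorname{tr}A$. ∎

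### C.2 The Hard Instances

Fix an admissible balanced $\Lambda$. Let $\nu_1\ge\dots\ge\nu_r>0$ be the nonzero eigenvalues of $A$, with orthonormal eigenvectors $e_1,\dots,e_r$. These vectors span the range of $X_0$.

Give the first $N_0$ records the Huber losses

$$\ell_i(z)=\max_{|t|\le C}\Big\{tz-\frac{\Lambda_it^2}{2\lambda N}\Big\}.$$

They are $C$-Lipschitz and $1/\mu$-smooth. Some of the remaining records are *planted*. These have loss $\ell(z)=Cz$, which forces their dual variables to equal $-C$. All other records have zero loss, which forces their dual variables to equal $0$.

Let $b$ be the sum of the planted features, and write the first $N_0$ dual variables as $Ca$. For feasible $\alpha$,

$$\mathcal S(\alpha)=\frac{C^2}{\lambda N^2}\big(V(b)-f_b(a)\big),\tag{7}$$

where

$$f_b(a)=b^\top X_0a-\tfrac12a^\top Qa,\qquad V(b)=\max_{\|a\|_\infty\le1}f_b(a).$$

We may assume that the algorithm's output is feasible, since otherwise its expected error is infinite. By joint privacy, its vector $a$ is $(\epsilon,\delta)$-DP with respect to the planted records.

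**Lemma 4** (Gain from knowing the shift). *Let $0<B\le\sigma$. Let $b=\sum_{j\le r}b_je_j$, where the $b_j$ are independent and uniform on $[-B_j,B_j]$ with $B/2\le B_j\le B$. Then $\mathbb EV(b)\ge B^2\operatorname{tr}A/36$.*

*Proof.* Let $a=a(b)$ be the maximizer and let $y=X_0a$. Optimality along the segment from $a$ to $0$ gives $b^\top y\ge a^\top Qa$. Consequently

$$2V(b)\ge b^\top y\ge a^\top Qa.\tag{8}$$

The map $b\mapsto y$ is Lipschitz, because $f_b$ is strongly concave. Let $F=\{i:|a_i|<1\}$ and $G_F=\sum_{i\in F}x_ix_i^\top/\Lambda_i$. Once $F$ and the signs of the other coordinates are fixed, stationarity in the coordinates of $F$ makes $y$ an affine function of $b$. Its linear part is

$$A_F=I-(I+G_F)^{-1}.$$

There are finitely many such patterns, so $A_F$ is the derivative of $y$ almost everywhere.

Since $G_F\preceq G$, we have $A_F\preceq A$ and $\operatorname{tr}A_F\ge\operatorname{tr}[G_F(I+G)^{-1}]=\sum_{i\in F}\pi_i$. Balancedness and (8) give

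$$\operatorname{tr}(A-A_F)\le\sum_{i\notin F}\pi_i\le\sigma^{-2}\sum_{i\notin F}\Lambda_i\le\sigma^{-2}a^\top Qa\le2\sigma^{-2}V(b).$$

Put $t_j=(B_j^2-b_j^2)/2$. Then $0\le t_j\le B^2/2$ and $\mathbb Et_j=B_j^2/3\ge B^2/12$. Integration by parts gives $\mathbb E[b_j\,e_j^\top y]=\mathbb E[t_j\,e_j^\top A_Fe_j]$. Summing over $j$,

$$2\mathbb EV\ge\mathbb Eb^\top y\ge\frac{B^2}{12}\operatorname{tr}A-\frac{B^2}2\,\mathbb E\operatorname{tr}(A-A_F)\ge\frac{B^2}{12}\operatorname{tr}A-\mathbb EV.\qquad∎$$

**Lemma 5** (Fingerprinting). *Let $p$ be uniform on $[-1,1]^k$. Given $p$, let $z_1,\dots,z_m\in\{\pm1\}^k$ be independent, with independent coordinates and mean $p$. Let $y\in\mathbb R^k$ be the bounded output of an $(\epsilon',\delta')$-DP mechanism applied to $(z_1,\dots,z_m)$, where $\epsilon'\ge1$ and $k\delta'\le1$. Then*

$$\mathbb E\Big\langle y,\sum_iz_i\Big\rangle\le5m^2\sqrt{\epsilon'\,\mathbb E\|y\|^2}.$$

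*Proof.* The posterior mean of $p$ given the sample is $\sum_iz_i/(m+2)$. Given the sample, $y$ is independent of $p$. Therefore

$$\mathbb E\Big\langle y,\sum_iz_i\Big\rangle=\frac{m+2}2\sum_i\mathbb E\langle y,z_i-p\rangle.$$

Let $\hat y=y/\|y\|$, with $\hat y=0$ if $y=0$. Compare with a run in which $z_i$ is resampled given $p$. Privacy and Hoeffding's inequality give

$$\Pr[\langle\hat y,z_i-p\rangle^2>t]\le2e^{\epsilon'-t/2}+\delta'.$$

The squared inner product is at most $4k$. Integrating the tail bound gives

$$\mathbb E\langle\hat y,z_i-p\rangle^2\le2(\epsilon'+\ln2)+2+4k\delta'\le10\epsilon'.$$

The claim follows from Cauchy–Schwarz, since $m(m+2)\sqrt{10}/2\le5m^2$. ∎

### C.3 Proof of Theorem 3

Let $\varrho=\operatorname{tr}A/\nu_1$. We show that, for every admissible balanced $\Lambda$, some dataset in $\mathcal D(X_0)$ has

$$\mathbb E\mathcal S(\alpha)\ge c\,\frac{C^2\operatorname{tr}A}{\lambda N^2\epsilon^2}\,\min\{\ln(1/\delta),\varrho\}.\tag{9}$$

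Since $\nu_1\le1$, we have $\varrho\ge\max\{1,\operatorname{tr}A\}$. Theorem 3 then follows from Lemma 3.

**Case 1: $\varrho<10^4$.** Plant $g=\lfloor1/\epsilon\rfloor\le\sigma$ records, all with feature $e_1$ or all with feature $-e_1$. Then $b=\pm ge_1$.

The unconstrained maximizer of $f_b$ is $\Lambda^{-1}X_0^\top(I+G)^{-1}b$. The square of its $i$-th entry is at most

$$g^2\Lambda_i^{-2}x_i^\top(I+G)^{-2}x_i\le g^2\pi_i/\Lambda_i\le1.$$

So it lies in the box, and $V(b)=g^2\nu_1/2$.

By group privacy, the two laws of $a$ satisfy the DP inequality with parameters $(1,\delta')$, where

$$\delta'\le(e-1)\delta/\epsilon\le(e-1)(N-1)/N^2<1/2.$$

Apply this to the event $\{e_1^\top X_0a\le0\}$. For one of the two signs, $b^\top X_0a\le0$ holds with probability at least $1/(2+2e)\ge1/8$. On that event $f_b(a)\le0$. Hence

$$\mathbb E[V(b)-f_b(a)]\ge\frac{g^2\nu_1}{16}\ge\frac{\nu_1}{64\epsilon^2}.$$

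Since $\varrho\operatorname{tr}A\le10^8\nu_1$, identity (7) gives (9).

**Case 2: $\varrho\ge10^4$.** Set

$$\eta=\frac1{100},\quad k_0=\lfloor\varrho\rfloor,\quad\epsilon'=\min\{\tfrac14\ln(1/\delta),\ \eta^2k_0\},\quad g=\Big\lfloor\frac{\epsilon'}\epsilon\Big\rfloor,\quad B=\frac{\eta g}{\sqrt{\epsilon'}}.$$

Here $N\ge r\ge k_0\ge10^4$ and $\delta\le N^{-2}$, so $\epsilon'\ge1$. It follows that

$$\frac{\eta\sqrt{\epsilon'}}{2\epsilon}\le B\le\frac\sigma{200}.$$

*Blocks.* Split $[r]$ into consecutive blocks $I_1,I_2,\dots$ of sizes $k_0,2k_0,4k_0,\dots$, merging any remainder into the last complete block. The resulting sizes satisfy $k_0\le k_1\le3k_0$, and $2k_{l-1}\le k_l\le6k_{l-1}$ for $l\ge2$.

Let $\bar\nu_l=\max_{j\in I_l}\nu_j$. For $l\ge2$, this is at most the average eigenvalue in $I_{l-1}$. Thus

$$\sum_lk_l\bar\nu_l\le3k_0\nu_1+6\operatorname{tr}A\le9\operatorname{tr}A.\tag{10}$$

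*Planted records.* Independently for each block, draw $p$ and $z_1,\dots,z_{m_l}$ as in Lemma 5, with $k=k_l$ and $m_l=\lfloor\eta\sqrt{k_l/\epsilon'}\rfloor\ge1$. Identify $\mathbb R^{k_l}$ with the span of $(e_j)_{j\in I_l}$. Plant $g$ copies of each unit vector $z_i/\sqrt{k_l}$. The number of planted records is at most

$$B\sum_l\sqrt{k_l}\le4B\sqrt r\le\sigma\sqrt r\le N-N_0.$$

*Value of the optimum.* Given the vectors $p$, the mean of $b$ on block $l$ is $(gm_l/\sqrt{k_l})\,p$. The coefficient $gm_l/\sqrt{k_l}$ lies in $[B/2,B]$. The function $V$ is convex, so Jensen's inequality and Lemma 4 give

$$\mathbb EV(b)\ge B^2\operatorname{tr}A/36.\tag{11}$$

*Value reached by the algorithm.* Let $y=X_0a$. Let $y^{(l)}$ and $b^{(l)}$ be the projections of $y$ and $b$ onto block $l$. The other blocks are independent of block $l$. So, by group privacy, $y^{(l)}$ is $(\epsilon',\delta')$-DP in the vectors $z_i$ of block $l$, with $\delta'=e^{\epsilon'}\delta/\epsilon\le\delta^{3/4}\sigma$. Moreover,

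$$k_l\delta'\le\sqrt r\cdot\sigma\sqrt r\cdot\delta^{3/4}\le N^{3/2}\delta^{3/4}\le1.$$

Lemma 5 therefore yields

$$\mathbb E\langle y^{(l)},b^{(l)}\rangle\le\frac{5gm_l^2}{\sqrt{k_l}}\sqrt{\epsilon'\,\mathbb E\|y^{(l)}\|^2}\le5\eta B\sqrt{k_l\,\mathbb E\|y^{(l)}\|^2}.$$

Let $A^+$ be the pseudoinverse of $A$. The matrix $Q^{-1/2}X_0^\top A^+X_0Q^{-1/2}$ is an orthogonal projection, so

$$\sum_l\|y^{(l)}\|^2/\bar\nu_l\le y^\top A^+y\le a^\top Qa.$$

Cauchy–Schwarz and (10) give $\mathbb Eb^\top y\le15\eta B\sqrt{\operatorname{tr}A\cdot\mathbb Ea^\top Qa}$. Hence

$$\mathbb Ef_b(a)\le\tfrac{225}2\eta^2B^2\operatorname{tr}A\le B^2\operatorname{tr}A/72.\tag{12}$$

By (7), (11) and (12), the expected suboptimality, averaged over the planted records, is at least $C^2B^2\operatorname{tr}A/(72\lambda N^2)$. Since $B^2\ge\eta^2\epsilon'/(4\epsilon^2)$, some dataset satisfies (9). ∎

### C.4 Proof of Corollary 1

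For the upper bound, use (2) and (3) with $\omega=\min\{1,M/\bar d\}$.

For the lower bound, set

$$k=\min\{M,\lfloor n^2/16\rfloor,\lfloor N/4\rfloor\}.$$

The hypotheses give $n^2\ge16\ln(1/\delta)$ and $N\ge4\ln(1/\delta)$. Hence $k\ge\frac12\ln(1/\delta)$ and $k\ge\frac18\min\{M,n\}$.

Let $X_0$ consist of $\lfloor N/(2k)\rfloor$ copies of each of $k$ orthonormal vectors. Then $N/4\le N_0\le N/2$ and $\sigma\sqrt k\le N/4$, so the hypotheses of Theorem 3 hold.

Take $\Lambda=(N/\bar d)I=\max\{\mu\lambda N,\sigma\}I$. It is admissible, and it is balanced because $\pi_i\le1/\Lambda_i$ and $\Lambda_i\ge\sigma$. All nonzero eigenvalues of $A$ are equal, so $\varrho=k$ and

$$\operatorname{tr}A=\Big(\frac1k+\frac N{\bar dN_0}\Big)^{-1}\ge\frac12\min\{k,\bar d/4\}\ge\frac1{16}\min\{M,\kappa,n\}.$$

Inequality (9) gives the claimed rate. The hard instances are $C$-Lipschitz, so they also satisfy Assumption 1. ∎
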